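# A Short Proof of the Revenue-Incentive Tradeoff in Dynamic Reserve Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns reserve prices from past bids gives buyers a reason to bid below their values. Deng, Lahaie, Mirrokni and Zuo (2021) measured this incentive for policies that draw a bid quantile with Box-Cox weights, and expressed it as the revenue collected at the reserve minus a covariance term. We give a shorter proof of their theorem. The buyer's utility is the area under a demand curve, which accounts for the revenue term. A one-line identity, known in biology as the Price equation, accounts for the covariance.

## 1. Introduction

Ad exchanges meet the same advertisers in auction after auction, so today's bids are a natural source of information for tomorrow's reserve prices. An advertiser who anticipates this may lower her bids, even when every single auction is truthful.

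Deng et al. (2021) quantify this effect with a dynamic incentive compatibility metric, $\mathsf{DIC}$. Their main result (their Theorem 4.2) states that a Box-Cox policy with parameter $\theta$ satisfies

$$\mathsf{DIC}=1-(\mathrm{Rev}_{\mathsf{reserve}}-\theta\Psi)/W.$$

Here $\mathrm{Rev}_{\mathsf{reserve}}$ is the revenue from sales at the reserve, $W$ is the buyer's first-stage welfare, and $\Psi$ is a covariance.

Their proof has three steps. A two-variable chain rule separates the movement of the reserves from the movement of their probabilities. The first part is computed by applying Leibniz's rule twice to a nested integral, after which a boundary term vanishes and two density terms cancel (their Appendix A.1). The second is computed by the quotient rule and regrouped into a covariance (their Appendix A.2).

**Our Contributions.** We replace these calculations with two identities.

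- Equation (2) writes the utility as a single integral in which the reserve appears only as an endpoint. Its derivative can be read off, with no densities and no cancellation.
- Equation (3) centers the utility at its truthful mean before any limit is taken. This replaces both the two-variable chain rule and the quotient rule. The derivative of the normalizing constant never appears, and the covariance needs no regrouping.

The whole argument consists of Lemma 3.1 and the proof of Theorem 4.2. It uses no result of Deng et al., covers all values of the policy parameters, and allows weights that are discontinuous in the quantile. We keep one convention that the original proof uses without comment, namely that two integrals of the weights may be differentiated under the integral sign. Appendix A shows that the formula can fail if this convention is dropped.

**Related Work.** The theorem and its corollaries are due to Deng et al. (2021), whose proof is the only earlier one we know. The metric comes from Deng et al. (2020). Nedelec et al. (2019) study how a buyer should bid against learned reserves.

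Both of our tools are classical, and our contribution is only their use here. Equation (2) is the envelope formula for a bidder's surplus (Myerson, 1981; Riley & Samuelson, 1981), averaged over her value. Equation (3) is the Price equation (Price, 1970; 1972; see Frank, 2012), with quantiles as types and utility as the trait. Its limiting form is the likelihood-ratio derivative of simulation theory (Glynn, 1987; L'Ecuyer, 1990), and centering corresponds to subtracting a baseline (Williams, 1992). We derive both identities below.

## 2. Preliminaries

We use the model of Deng et al. (2021). Fix a buyer with value $v\sim F$, and let $z\sim G$ be the highest competing bid. These variables are nonnegative and independent. The distribution functions $F$ and $G$ are continuous on $[0,\infty)$, and $F(0)=0$. The single-buyer case is $G\equiv1$. In a second-price auction with lazy reserve $r$, truthful bidding gives the buyer utility $(v-\max\{z,r\})^+$.

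### 2.1. Reserve Pricing Policy

There are two stages. In the first, the reserve is zero and the buyer bids $\beta v$, where $\beta>0$. Her welfare in this stage when $\beta=1$ is

$$W=\mathbb E\big[v\,\mathbf 1\{z<v\}\big].$$

The metric is normalized by $W$, so we take $0<W<\infty$.

Let $q=F^{-1}$ be the quantile function, so that $F(q(\kappa))=\kappa$. A policy draws a quantile $\kappa$ from a distribution $M_F^\beta$ on $[0,1]$ and sets the finite reserve $\beta q(\kappa)$ for the second stage, in which the buyer bids truthfully. Write $M_F=M_F^1$. Her expected second-stage utility, given $\kappa$ and overall, is

$$u_\beta(\kappa)=\mathbb E\big[(v-\max\{z,\beta q(\kappa)\})^+\big],\qquad J(\beta)=\mathbb E_{\kappa\sim M_F^\beta}[u_\beta(\kappa)].$$

Deng et al. write $\mathsf{util}(\kappa,\beta)$ for $u_\beta(\kappa)$. Clearly $0\le u_\beta\le W$.

The revenue from sales at a reserve $t$ is $R(t)=t(1-F(t))G(t)$, and

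$$\mathrm{Rev}_{\mathsf{reserve}}=\mathbb E_{\kappa\sim M_F}\big[R(q(\kappa))\big]=\mathbb E_{\kappa\sim M_F}\big[(1-\kappa)\,q(\kappa)\,G(q(\kappa))\big].$$

### 2.2. Dynamic Incentive Compatibility Metric

In this model the metric is¹

$$\mathsf{DIC}=1+\lim_{\alpha\to0}\frac{J(1+\alpha)-J(1-\alpha)}{2\alpha W}.\tag{1}$$

In particular, $\mathsf{DIC}=1+J'(1)/W$ whenever $J'(1)$ exists.

To take limits we use dominated convergence in the following textbook form (Pratt, 1960). *If $a_n\to a$ and $b_n\to b$ almost everywhere, $|a_n|\le b_n$, and $\int b_n\to\int b<\infty$, then $\int a_n\to\int a$.* This is Fatou's lemma applied to $b_n\pm a_n$.

¹ The summand $1$ is the static metric of the first stage, $\lim_{\alpha\to0}\mathbb E[((1+\alpha)v-z)^+-((1-\alpha)v-z)^+]/(2\alpha W)$. Indeed, the integrand divided by $2\alpha$ is bounded by $v$ and tends almost surely to $v\mathbf 1\{z<v\}$. Also $\mathbb E[v]<\infty$, since $G(t)\,\mathbb E[v\mathbf 1\{v>t\}]\le W$ for every $t$.

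## 3. Linear Policy

We first hold the quantile fixed.

**Lemma 3.1.** *For each $\kappa$, the quotient $(u_\beta(\kappa)-u_1(\kappa))/(\beta-1)$ tends to $-R(q(\kappa))$ as $\beta\to1$. Its absolute value is at most $2W$ for $\beta\ge1/2$, $\beta\ne1$.*

*Proof.* The payoff $(v-\max\{z,r\})^+$ is the length of the interval $\{t\ge r: z\le t<v\}$. Taking expectations,

$$u_\beta(\kappa)=\int_{\beta q(\kappa)}^\infty(1-F(t))\,G(t)\,\mathrm dt.\tag{2}$$

The integrand is continuous, so $\partial_\beta u_\beta(\kappa)=-R(\beta q(\kappa))/\beta$. This gives the limit. It also gives the bound, because $0\le R(t)=\mathbb E[t\,\mathbf 1\{z\le t<v\}]\le W$. $\square$

A policy is *linear* if $M_F^\beta=M_F$ for all $\beta$. For such a policy, the lemma and bounded convergence give $J'(1)=-\mathrm{Rev}_{\mathsf{reserve}}$.

**Corollary 3.2** (Deng et al., 2021, Theorem 3.1)**.** *Every linear policy has $\mathsf{DIC}=1-\mathrm{Rev}_{\mathsf{reserve}}/W$.*

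## 4. Non-linear Policy Based on the Box-Cox Transformation

We now let the distribution of the quantile respond to the bids. The transformation of Box & Cox (1964) is $\tau_\lambda(y)=(y^\lambda-1)/\lambda$ for $\lambda\ne0$, with $\tau_0(y)=\ln y$. In both cases $\tau_\lambda'(y)=y^{\lambda-1}$.

**Definition 4.1.** *Let $\lambda\in\mathbb R$ and $\theta\ge0$, and let $\mathsf w(\kappa,\beta)\ge0$ be measurable in $\kappa$ and differentiable in $\beta$. Under the policy $\langle\lambda,\theta,\mathsf w\rangle$, the distribution $M_F^\beta$ has density $h_\beta/Z_\beta$, where*

$$h_\beta(\kappa)=\exp\big(\theta\,\tau_\lambda(\mathsf w(\kappa,\beta))\big),\qquad Z_\beta=\int h_\beta\in(0,\infty).$$

Integrals are over $\kappa\in[0,1]$, and may be read as sums if the policy uses finitely many quantiles. We follow the *regularity convention* of the original proof: $\int h_\beta$ and $\int u_1h_\beta$ may be differentiated under the integral sign at $\beta=1$. These are exactly the two integrals so differentiated in Appendix A.2 of Deng et al. (2021).

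**Theorem 4.2** (Deng et al., 2021, Theorem 4.2)**.** *Every policy $\langle\lambda,\theta,\mathsf w\rangle$ has*

$$\mathsf{DIC}=1-(\mathrm{Rev}_{\mathsf{reserve}}-\theta\Psi)/W,$$

*where*

$$\Psi=\mathrm{cov}_{\kappa\sim M_F}[u_1(\kappa),s(\kappa)],\qquad s(\kappa)=\frac{\partial\mathsf w(\kappa,\beta)}{\partial\beta}\Big|_{\beta=1}\cdot\mathsf w(\kappa,1)^{\lambda-1}.$$

*Proof.* Let $c=u_1-J(1)$ be the centered utility, so that $\int c\,h_1=0$. Then

$$Z_\beta\big(J(\beta)-J(1)\big)=\int\big(u_\beta-J(1)\big)h_\beta=\int(u_\beta-u_1)\,h_\beta+\int c\,(h_\beta-h_1).\tag{3}$$

Divide by $\beta-1$ and let $\beta\to1$, so that $h_\beta\to h_1$ and $Z_\beta\to Z_1$.

The first term on the right tends to $-Z_1\mathrm{Rev}_{\mathsf{reserve}}$, by Lemma 3.1 and dominated convergence with the bounds $2Wh_\beta$.

Since $\partial_\beta h_\beta|_{\beta=1}=\theta s h_1$,² the second term tends to $\theta\int c\,s\,h_1$ by the regularity convention. This equals $Z_1\theta\Psi$ by the definition of covariance.

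Hence $J'(1)=-\mathrm{Rev}_{\mathsf{reserve}}+\theta\Psi$, and (1) gives the theorem. $\square$

² Zero weights need no separate argument. The statement presupposes that $s$ is defined $M_F$-almost surely, so this derivative formula holds almost everywhere on $\{h_1>0\}$. On $\{h_1=0\}$, the nonnegative function $\beta\mapsto h_\beta$ has a minimum at $1$, so its derivative contributes nothing.

When the weights scale with the bids, $s(\kappa)=\mathsf w(\kappa,1)^\lambda$, which is constant for $\lambda=0$.

**Corollary 4.3** (Deng et al., 2021, Corollary 4.3)**.** *If $\mathsf w(\kappa,\beta)=\beta\,\mathsf w(\kappa,1)$, then $\Psi=\mathrm{cov}_{\kappa\sim M_F}[u_1(\kappa),\mathsf w(\kappa,1)^\lambda]$. If also $\lambda=0$, then $\mathsf{DIC}=1-\mathrm{Rev}_{\mathsf{reserve}}/W$.*

## 5. Conclusions

Each term of the tradeoff has an elementary source. The revenue term is the rate at which the area under a demand curve shrinks when the price is scaled up. The covariance term is the rate at which a mean changes when its distribution is reweighted. The Box-Cox form enters only through the logarithmic derivative $\theta s$ of $h_\beta$, so the same proof applies to any weighting scheme that meets the regularity convention.

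## Appendix

## A. The Regularity Convention

This appendix concerns the convention shared by the two proofs. It is not used in proving Theorem 4.2.

### A.1. Cases in which it holds

For finitely many quantiles with positive weights, the convention just says that a finite sum can be differentiated term by term.

For a continuum of quantiles, it suffices that $0<\mathsf w\le C$ and $|\partial_\beta\mathsf w|\le C\mathsf w$ for some constant $C$, almost every $\kappa$, and all $\beta$ in a fixed neighborhood of $1$. Indeed, in that case

$$|\partial_\beta h_\beta|\le\theta C\,\mathsf w^\lambda\exp(\theta\,\tau_\lambda(\mathsf w)).$$

The right side is clearly bounded if $\lambda\ge0$ or $\theta=0$. Otherwise it equals $\theta Cy\,e^{-\theta(y-1)/|\lambda|}$ with $y=\mathsf w^\lambda>0$, which is also bounded. The mean value theorem and bounded convergence now justify both differentiations. This covers, for all $\lambda$ and $\theta$, the single-buyer revenue weights $\mathsf w(\kappa,\beta)=\beta R(q(\kappa))\le\beta W$.

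### A.2. It cannot be dropped

Let $F$ and $G$ be exponential with mean $1$. Then $W=3/4$, and (2) gives $u_1(\kappa)=(1-\kappa^2)/2$. Take $\lambda=0$ and $\theta=1$, so that $h_\beta=\mathsf w(\cdot,\beta)$. Choose a smooth $\varphi\ge0$ supported in $[1,2]$ with integral $1$, and set

$$\mathsf w(\kappa,\beta)=\begin{cases}1,&\beta\le1,\\ 1+\varphi\big(\kappa/(\beta-1)\big),&\beta>1.\end{cases}$$

For each $\kappa$, this weight is smooth in $\beta$ and constant near $\beta=1$. Hence $\Psi=0$. Moreover $M_F$ is uniform, $J(1)=1/3$, and $c(0)=1/6$.

We still have $h_\beta\to h_1$ and $Z_\beta\to Z_1=1$. So the first term on the right of (3), divided by $\beta-1$, still tends to $-\mathrm{Rev}_{\mathsf{reserve}}$. The second term vanishes for $\beta<1$, whereas for $\beta=1+\alpha$ with $\alpha\downarrow0$,

$$\frac1\alpha\int c\,(h_{1+\alpha}-h_1)=\int_1^2c(\alpha x)\,\varphi(x)\,\mathrm dx\longrightarrow\frac16.$$

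By (1), $\mathsf{DIC}=1-\mathrm{Rev}_{\mathsf{reserve}}/W+1/9$, although $\Psi=0$. Thus differentiability of each individual weight does not imply the formula, and any proof of Theorem 4.2 needs some condition of this kind.
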